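# A Maximal Correlation Threshold for the Particle Limit of Convex Mean-Field-Type Games with Partial Information and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a two-player game of mean-field SDEs with partial information describes the game in which the same players steer $N$ interacting particles. We treat open-loop controls, additive noise, and smooth costs that are pathwise strongly convex in each player's own control. Let $\rho$ be the maximal correlation between the players' information, and let $\kappa$ be a coupling constant of the game. First, for every pair of filtrations and every $\kappa_0$ with $\kappa_0\rho^2>1$, we construct a game with $\kappa<\kappa_0$ and a unique equilibrium, whose particle games have approximate equilibria with a random limiting empirical mean. Next, we prove that if $\kappa\rho^2<1$, all $L^2$-bounded symmetric $\varepsilon$-equilibria of the particle games are within $O(\sqrt\varepsilon+N^{-1/2})$ of independent copies of an approximate mean-field equilibrium. Finally, for well-posed linear-quadratic games with correlated Brownian observations, we obtain a necessary and sufficient condition for this convergence in terms of determinants.

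## 1 Introduction

Xiao and Zhang [1] study two players who control one mean-field stochastic differential equation (SDE), each using a sub-filtration of the Brownian filtration. They motivate the equation as a description of many interacting particles. However, a player who steers $N$ particles can pool the observations of all of them. The pooled observations have central limit fluctuations, which the players may amplify and use to coordinate. The mean-field game has no such device, since its mean is deterministic. We ask: *for which pairs of sub-filtrations does the mean-field game capture the equilibria of the particle game?*

For one controller, near-optimal particle controls converge to mean-field optimal controls in great generality, by Lacker [2] and Djete, Possamaï and Tan [3]. For games between large teams, Sanjari, Saldi and Yüksel [4] and Shao, Shen and Laurière [5] proved, in discrete time, that mean-field equilibria yield approximate equilibria of the finite games. Our question concerns the opposite direction. When each particle is a player, limits of equilibria are known to be possibly random (Lacker [6]). The use of correlated signals to create equilibria goes back to Aumann [7] and Maskin and Tirole [8], and Miyashita and Ui [9] construct signals that break uniqueness in static linear games. The usual safeguards, contraction (Başar [10]) and monotonicity (Rosen [11], Ui [12]), take no account of the information structure.

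We show that, for smooth games with additive noise and pathwise strong convexity in each player's own control, the answer depends on one number: the maximal correlation $\rho$ of the players' information [13]. Symmetric approximate equilibria converge in all well-posed games with coupling constant $\kappa<\kappa_0$ **if and only if** $\kappa_0\rho^2\le1$. The underlying estimate needs no uniqueness, monotonicity or short horizon, and it allows arbitrary filtrations. To our knowledge, no such threshold has been obtained before. The proof uses Witsenhausen's tensorization of maximal correlation [14] and the pathwise view of additive noise due to Tanaka (see [15]).

Section 2 defines the games. Section 3 proves that the threshold is necessary and sufficient. Section 4 gives an exact criterion for individual linear-quadratic (LQ) games and applies it to two examples, including that of [1].

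## 2 Formulation of Problem

Let $(\Omega,\mathscr F,\mathbb P)$ be the Wiener space of a $d$-dimensional Brownian motion $w$ on $[0,T]$, with augmented filtration $(\mathscr F_t)$. Throughout, $i\in\{1,2\}$ and $j=3-i$. Constants $C$ do not depend on $N$ or on the controls.

Player $i$ has a complete filtration $\mathscr G^i_t\subseteq\mathscr F_t$ and a nonempty closed convex set $U_i\subseteq\mathbb R^{n_i}$. An admissible control is a square integrable $U_i$-valued process with $v_i(t)$ being $\mathscr G^i_t$-measurable for a.e. $t$. Put $\mathscr G^i=\bigvee_{t<T}\mathscr G^i_t$. The *maximal correlation* is
$$\rho=\sup\{\mathbb E[X_1X_2]:\ X_i\in L^2(\mathscr G^i),\ \mathbb EX_i=0,\ \mathbb EX_i^2\le1\}.$$
It vanishes exactly when $\mathscr G^1$ and $\mathscr G^2$ are independent.

**Problem (MF)** is the open-loop Nash game
$$dx=f(t,x,\mathbb Ex,v_1,v_2)\,dt+\sigma(t)\,dw,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
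$$J_i=\mathbb E\Big[\int_0^Tl_i(t,x,\mathbb Ex,v_1,v_2)\,dt+\varphi_i(x(T),\mathbb Ex(T))\Big].\tag{2}$$
We write $\tilde x$ for the mean variable and assume the following.

**(H1)** The coefficients are deterministic and measurable, and $\sigma$ is bounded. The functions $f,l_i,\varphi_i$ are differentiable in $(x,\tilde x,v_1,v_2)$, with derivatives that are Lipschitz uniformly in $t$. These functions and derivatives are bounded at the origin, and the derivatives of $f$ are bounded everywhere. Either $f$ is affine, or the derivatives of $l_i,\varphi_i$ in $(x,\tilde x)$ are bounded.

On $\Omega^N$, let $w^k$ be the $k$-th copy of $w$, and let $\mathscr F^{(k)}$ be the $\sigma$-field it generates. Let $\mathscr G^{i,N}_t$ and $\mathscr G^{i,N}$ be the completed $N$-fold products of $\mathscr G^i_t$ and $\mathscr G^i$.

**Problem (P$_N$)** is the particle game. Player $i$ chooses $v_i=(v_i^k)_{k\le N}$, admissible for $(\mathscr G^{i,N}_t)$. Particle $x^k$ solves (1) with $w^k$ and $v^k$, and with $\mathbb Ex$ replaced by $\bar x=\frac1N\sum_kx^k$. The cost is (2) with the same replacement, averaged over $k$.

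A profile $v=(v_1,v_2)$ is *symmetric* if permuting the copies of $\Omega$ permutes the $v^k$ accordingly. It is *decentralized* if each $v^k$ is $\mathscr F^{(k)}$-measurable. We use the inner products
$$(a,b)_N=\frac1N\sum_k\int_0^Ta^k\cdot b^k\,dt,\qquad \langle a,b\rangle=\mathbb E(a,b)_N,$$
with norms $|\cdot|_N$ and $\|\cdot\|$. The orthogonal projection $(\Pi v)^k=\mathbb E[v^k|\mathscr F^{(k)}]$ integrates out the other copies. It maps admissible profiles to admissible decentralized ones.

To cover asymmetric profiles, we also use **Problem (MF$_N$)**. Its profiles are the decentralized ones, and $\bar x$ is replaced by $\frac1N\sum_k\mathbb Ex^k$. This is Problem (MF) with a public uniform label $k$, and (MF$_1$) is (MF). We identify a profile of (MF) with the decentralized profile formed by $N$ independent copies of it.

Before taking expectations, the cost in (P$_N$) is a function of the noise paths $\xi^k=\int_0^\cdot\sigma\,dw^k$ and the control paths $a=(a_1,a_2)$. Let $F_i(a)$ be its gradient in $a_i$ for $(\cdot,\cdot)_N$.

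**(H2)** The costs split as $(l_i,\varphi_i)=(l_i',\varphi_i')+(l_i'',\varphi_i'')$, both parts satisfying (H1), so that $F_i=F_i'+F_i''$. There are $\mu_i,L_i>0$ such that, for all $N$, all noise paths and all control paths $a,b$,
$$\sum_iL_i^{-1}\big(F_i'(a)-F_i'(b),a_i-b_i\big)_N\ge0,\tag{3}$$
$$\big(F_i''(a)-F_i''(b),a_i-b_i\big)_N\ge\mu_i|a_i-b_i|_N^2\quad\text{if }a_j=b_j,\tag{4}$$
$$|F_i''(a)-F_i''(b)|_N\le L_i|a_j-b_j|_N\quad\text{if }a_i=b_i.\tag{5}$$
The *coupling constant* is $\kappa=L_1L_2/(\mu_1\mu_2)$.

The main case is $F'=0$, where $\kappa<1$ is the classical contraction condition. This case covers every game satisfying (H1) with affine $f$, convex $\varphi_i$, and $l_i-\mu_i|v_i|^2/2$ convex in $(x,\tilde x,v_i)$. For nonlinear $f$ it holds after adding a large multiple of $|v_i|^2$ to $l_i$. Both assertions use the Lipschitz bound (9) below. The optional part $F'$ lets us include strongly monotone games: for these, take $l_i''=\mu|v_i|^2/2$, $\varphi_i''=0$ and $L_1=L_2$ arbitrarily small.

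Let $\mathcal B_N$ and $\bar{\mathcal B}_N$ be the simultaneous best response maps of (P$_N$) and (MF$_N$). Define the *residuals*
$$R_N(v)=\|v-\mathcal B_Nv\|,\qquad \bar R_N(u)=\|u-\bar{\mathcal B}_Nu\|.$$
Lemma 3.3 shows that these are well defined. It also shows that a bounded sequence has residuals tending to zero exactly when it consists of $\varepsilon$-Nash equilibria with $\varepsilon\to0$.

We call (MF) *well posed* if it has an equilibrium $u^*$ and $\|u-u^*\|\le C\bar R_1(u)$ for all $u$. A well-posed game is *consistent* if $\|v^N-u^*\|\to0$ for every bounded sequence of symmetric profiles $v^N$ with $R_N(v^N)\to0$.

## 3 Particle Limit of Nash Equilibrium Points

### 3.1 Necessary Conditions

We begin with three lemmas that hold for every value of $\rho$.

Let $\mathbb X=C([0,T];\mathbb R^n)\times L^2(0,T;U_1\times U_2)$, and let $H_i=q\cdot f+l_i$. For a probability measure $\nu$ on $\mathbb X$ with finite second moment, consider the following equations, indexed by $\zeta=(\xi,a)\in\mathbb X$:
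$$\begin{aligned}
x(t)&=x_0+\xi(t)+\int_0^tf(s,x,m,a)\,ds, & m(t)&=\int x(t)\,d\nu,\\
-\dot q&=H_{ix}(t,x,m,a,q)+p(t), & p(t)&=\int H_{i\tilde x}(t)\,d\nu,\\
q(T)&=\varphi_{ix}(x(T),m(T))+p_T, & p_T&=\int\varphi_{i\tilde x}\,d\nu .
\end{aligned}\tag{6}$$
The forward equation is Lipschitz in $L^2(\nu)$ and the backward one is linear. They determine $(m,p,p_T)$, and then $(x,q)$ for every $\zeta$. Set
$$\Psi_i(\zeta,\nu)=H_{iv_i}(\cdot,x,m,a,q),\qquad \Theta_\nu(\zeta)=\big(x,\,x(T),\,H_{i\tilde x},\,\varphi_{i\tilde x}\big).$$
Here $\Psi_i$ takes values in $L^2(0,T;\mathbb R^{n_i})$, and $\Theta_\nu$ in the Hilbert space $(L^2(0,T;\mathbb R^n)\times\mathbb R^n)^2$.

**Lemma 3.1.** *Under (H1), $\Theta_\nu$ is $C$-Lipschitz uniformly in $\nu$, and*
$$|\Psi_i(\zeta,\nu)-\Psi_i(\zeta',\nu')|\le C|\zeta-\zeta'|+C\Big|\int\Theta_\nu\,d(\nu'-\nu)\Big|.\tag{7}$$

*Proof.* If $f$ is affine, the derivatives of $H_i$ are Lipschitz in $(x,\tilde x,a,q)$. In the other case of (H1), Gronwall's inequality bounds $p$, $p_T$ and $q$ by a constant, so these derivatives are Lipschitz on the relevant range. For fixed $\nu$, the Lipschitz bounds in $\zeta$ now follow from Gronwall's inequality.

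Next, let $\delta$ denote the difference between the solutions for $\nu'$ and $\nu$ at the same $\zeta$. Put $D=|\int\Theta_\nu\,d(\nu'-\nu)|$. We have
$$\delta m(t)=\int\delta x(t)\,d\nu'+\int x(t)\,d(\nu'-\nu),\qquad \sup_\zeta|\delta x(t)|\le C\int_0^t|\delta m|\,ds .$$
Hence $\sup_{\zeta,t}|\delta x|+|\delta m|_{L^2}+|\delta m(T)|\le CD$. Splitting $\delta p_T$ and $\delta p$ in the same way gives $|\delta p_T|\le CD$ and
$$|\delta p(t)|\le C\Big(D+|\delta m(t)|+\sup_\zeta|\delta q(t)|\Big)+\Big|\int H_{i\tilde x}(t)\,d(\nu'-\nu)\Big|.$$
Also $\sup_\zeta|\delta q(t)|\le CD+C\int_t^T|\delta p|\,ds$. Gronwall's inequality yields $\sup_{\zeta,t}|\delta q|\le CD$, and (7) follows. $\square$

Suppose the input $\zeta$ has law $\nu$ on some probability space. Let $x'$ be the first variation of the state when $a_i$ is varied in a direction $h$. Then (6) gives
$$\frac d{dt}\mathbb E[q\cdot x']=\mathbb E\big[q\cdot f_{v_i}h-l_{ix}\cdot x'-l_{i\tilde x}\cdot\mathbb Ex'\big].$$
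Integrating shows that $\Psi_i(\zeta,\nu)$ is the gradient of the mean-field cost. This is the convex variation calculation of [1], done path by path.

Apply this to the probability spaces $\{1,\dots,N\}$ and $\{1,\dots,N\}\times\Omega$. With $\zeta^k=(\xi^k,v^k)$, the gradients in (P$_N$) and (MF$_N$) are, respectively,
$$F_i^k=\Psi_i(\zeta^k,\hat\nu),\quad\hat\nu=\frac1N\sum_k\delta_{\zeta^k};\qquad \bar F_i^k=\Psi_i(\zeta^k,\bar\nu),\quad\bar\nu=\frac1N\sum_k\mathrm{Law}(\zeta^k).\tag{8}$$
Lemma 3.1 gives
$$|F_i(a)-F_i(b)|_N\le C|a-b|_N,\qquad \|F_i(v)\|\le C(1+\|v\|).\tag{9}$$
All of this also applies separately to $F'$ and $F''$.

**Lemma 3.2.** *Assume (H1). Let $\zeta^1,\dots,\zeta^N$ be square integrable and conditionally independent given a $\sigma$-field $\mathscr A$. Put $\nu=\frac1N\sum_k\mathrm{Law}(\zeta^k|\mathscr A)$. Then*
$$\mathbb E\sup_\zeta|\Psi_i(\zeta,\hat\nu)-\Psi_i(\zeta,\nu)|^2\le\frac C{N^2}\sum_k\mathbb E|\zeta^k|^2 .$$

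*Proof.* Given $\mathscr A$, the vector $\int\Theta_\nu\,d(\hat\nu-\nu)$ is an average of $N$ independent centered Hilbert-valued variables. Since $\Theta_\nu$ is Lipschitz, the $k$-th has variance at most $C\,\mathbb E[|\zeta^k|^2|\mathscr A]$. Now use (7). $\square$

Taking $\mathscr A$ trivial, we obtain for decentralized $u$
$$\|F_i(u)-\bar F_i(u)\|\le CN^{-1/2}(1+\|u\|).\tag{10}$$

**Lemma 3.3.** *Assume (H1) and (H2). The following hold in both (P$_N$) and (MF$_N$).*

*(a) Best responses exist, are unique, and are $C$-Lipschitz.*

*(b) An $\varepsilon$-Nash equilibrium has residual at most $C\sqrt\varepsilon$. A profile $v$ with residual $\delta$ is a $C\delta(1+\|v\|)$-Nash equilibrium.*

*(c) If $U_i=\mathbb R^{n_i}$, the residual is comparable, uniformly in $N$, to the norm of the conditional gradient. The latter is obtained by conditioning Player $i$'s gradient at time $t$ on $\mathscr G^{i,N}_t$.*

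*Moreover, for decentralized $u$,*
$$\|\mathcal B_Nu-\bar{\mathcal B}_Nu\|\le CN^{-1/2}(1+\|u\|).\tag{11}$$

*Proof.* By (3) and (4), $F_i$ is $\mu_i$-strongly monotone in the $i$-th control. This property and the $L^2$ form of (9) pass to $\bar F_i$. To see this, replace each component of a decentralized profile by $M$ independent copies. This leaves $\bar\nu$ unchanged, and the error in (10) vanishes as $M\to\infty$.

Each player therefore minimizes a strongly convex function with Lipschitz gradient over a closed convex subset of a Hilbert space. Statements (a)–(c) are the standard consequences. Comparison with a constant control also gives $\|\bar{\mathcal B}_Nu\|\le C(1+\|u\|)$.

Let $z_1$ and $\bar z_1$ be the best responses to $u_2$ in (P$_N$) and (MF$_N$). Since $\bar F_1=\Pi\bar F_1$, their variational inequalities give
$$\langle F_1(z_1,u_2),z_1-\bar z_1\rangle\le0\le\langle\bar F_1(\bar z_1,u_2),\Pi z_1-\bar z_1\rangle=\langle\bar F_1(\bar z_1,u_2),z_1-\bar z_1\rangle .$$
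Thus $\mu_1\|z_1-\bar z_1\|\le\|(F_1-\bar F_1)(\bar z_1,u_2)\|$. The same holds for Player 2, and (10) gives (11). $\square$

By (11), mean-field equilibria always give approximate equilibria of the particle game. The converse requires a restriction on the information.

**Theorem 3.1 (Necessity).** *Let the filtrations be arbitrary, and let $\kappa_0\rho^2>1$. There is an LQ game with convex $l_i,\varphi_i$, satisfying (H1) and (H2) with $F'=0$ and $\kappa<\kappa_0$, such that:*

*(i) Problem (MF) is well posed, with $u^*=0$ and $x\equiv0$;*

*(ii) there is a bounded sequence of symmetric profiles with $R_N(v^N)\to0$, along which the first coordinate of $\bar x(T)$ converges in law to $\mathcal N(0,1)$.*

*In particular, this game is not consistent.*

*Proof.* **Step (i): a spectral value.** Let $\rho_\tau$ be the maximal correlation of $\mathscr G^1_\tau$ and $\mathscr G^2_\tau$. By martingale convergence, $\rho_\tau\uparrow\rho$ as $\tau\uparrow T$. Choose $\tau\in(0,T)$, $\lambda\in(0,1)$ and $\gamma>0$ with
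$$r_0:=(1+\gamma)/\sqrt{\kappa_0}<\lambda\rho_\tau .$$
Take a strictly positive step function $b$ with $\int_0^Tb^2dt=1$ and $\int_\tau^Tb^2dt=\lambda$. On the centered subspace of $L^2(\Omega)$, define
$$P_i=\int_0^Tb(t)^2\,\mathbb E[\,\cdot\,|\mathscr G^i_t]\,dt,\qquad S_i=(1+\gamma)P_i(I+\gamma P_i)^{-1},\qquad K=S_1^{1/2}S_2S_1^{1/2}.$$
With $E_i=\mathbb E[\,\cdot\,|\mathscr G^i_\tau]$, we have $\lambda E_i\le P_i\le S_i\le I$. Hence $0\le K\le I$ and
$$\|K\|\ge\lambda\|S_1^{1/2}E_2S_1^{1/2}\|=\lambda\|E_2S_1E_2\|\ge\lambda^2\|E_2E_1E_2\|=\lambda^2\rho_\tau^2>r_0^2 .$$

The number $1$ is not an eigenvalue of $K$. Indeed, $KX=X$ forces $S_1X=X$, and so $P_1X=X$. Then $X$ is $\mathscr G^1_t$-measurable for a.e. $t$, and Blumenthal's zero-one law gives $X=0$.

Isolated spectral points of a self-adjoint operator are eigenvalues. Hence the spectrum of $K$ contains some $r^2$ with $r_0<r<1$.

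Take unit approximate eigenvectors $X$ for $r^2$. They satisfy $\|S_1^{1/2}X\|^2\ge\mathbb E[X\,KX]\to r^2$. Let $Y_1$ be $S_1^{1/2}X$ normalized, and put $Y_2=r^{-1}S_2Y_1$. For every $\varepsilon>0$ we thus obtain centered variables with
$$\|Y_1\|=1,\qquad\|Y_2\|\le r^{-1},\qquad\|r^{-1}S_iY_j-Y_i\|\le\varepsilon.\tag{12}$$

**Step (ii): the game.** Put $\beta=(1+\gamma)/r$, $n=2$ and $U_i=\mathbb R$. Let
$$dx_i=b\,v_i\,dt,\quad x_i(0)=0,\qquad J_i=\frac12\mathbb E\int_0^Tv_i^2\,dt+\frac\gamma2\Big(\mathbb Ex_i(T)-\frac\beta\gamma\,\mathbb Ex_j(T)\Big)^2 .$$
Here $F_i^k=v_i^k+b\,(\gamma\bar x_i(T)-\beta\bar x_j(T))$. So (H2) holds with $\mu_i=1$, $L_i=\beta$ and $\kappa=\beta^2<\kappa_0$.

In (MF), the best response to $u_j$ is $r^{-1}b\int_0^Tb\,\mathbb Eu_j\,dt$. Thus $\bar{\mathcal B}_1$ is linear of rank two, with nonzero eigenvalues $\pm r^{-1}\ne1$. Hence $I-\bar{\mathcal B}_1$ is invertible, which proves (i).

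**Step (iii): the profiles.** Set
$$Z_i=\beta(I+\gamma P_i)^{-1}Y_j,\qquad X_i=P_iZ_i=r^{-1}S_iY_j,$$
so that $Z_i+\gamma X_i=\beta Y_j$. For every $k$, let
$$v_i^k(t)=b(t)\,N^{-1/2}\sum_{\ell=1}^N\mathbb E[Z_i|\mathscr G^i_t](\omega_\ell).$$
This profile is admissible and symmetric, and $\|v_i\|\le\|Z_i\|\le\beta/r$. It gives $\bar x_i(T)=N^{-1/2}\sum_\ell X_i(\omega_\ell)$. Player $i$'s conditional gradient is
$$\beta\,b(t)\,N^{-1/2}\sum_\ell\mathbb E[Y_j-X_j|\mathscr G^i_t](\omega_\ell).$$
By (12), its norm is at most $\beta\varepsilon$ for every $N$. Also $|\,\|X_1\|-1|\le\varepsilon$. Apply the central limit theorem for each fixed $\varepsilon$, and then let $\varepsilon=\varepsilon_N\to0$ slowly enough. With Lemma 3.3(c), this proves (ii). $\square$

### 3.2 Sufficient Conditions

Pooling independent observations does not increase maximal correlation. We use this result of Witsenhausen [14] in the following form.

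**Lemma 3.4.** *Let $X_1,X_2$ be square integrable variables in a separable Hilbert space, with $X_i$ measurable for $\mathscr F^{(k)}\vee\mathscr G^{i,N}$. If one of them has zero conditional mean given $\mathscr F^{(k)}$, then*
$$|\mathbb E[X_1\cdot X_2]|\le\rho\,(\mathbb E|X_1|^2)^{1/2}(\mathbb E|X_2|^2)^{1/2}.$$

*Proof.* Split each $L^2(\mathscr G^i)$ into constants and centered variables. Conditional expectation from $L^2(\mathscr G^2)$ to $L^2(\mathscr G^1)$ then has the form $1\oplus K_0$ with $\|K_0\|=\rho\le1$. Its $(N-1)$-fold tensor power is a direct sum of tensor products. Every summand except the one on constants contains $K_0$, and so has norm at most $\rho$. Freeze $\omega_k$ and apply this to each coordinate of $X_1,X_2$. Summing over coordinates and integrating in $\omega_k$, we conclude by the Cauchy–Schwarz inequality. $\square$

**Theorem 3.2 (Sufficiency).** *Assume (H1), (H2) and $\kappa\rho^2<1$. For any profile $v$ of (P$_N$), put*
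$$u=\Pi v,\qquad e=R_N(v)+N^{-1/2}(1+\|v\|).$$
*Then*
$$\|v-u\|+\bar R_N(u)\le Ce.\tag{13}$$
*Let $y^k$ be the independent states of (MF$_N$) under $u$, and let $m=\frac1N\sum_k\mathbb Ey^k$. The particles under $v$ satisfy*
$$\frac1N\sum_k\mathbb E\sup_t|x^k-y^k|^2+\mathbb E\sup_t|\bar x-m|^2\le Ce^2.\tag{14}$$
*If $v$ is symmetric, then $u$ consists of copies of one profile of (MF), whose residual is at most $Ce$. If in addition (MF) is well posed, then for all large $N$,*
$$\|v-u^*\|\le C\big(R_N(v)+N^{-1/2}\big).\tag{15}$$

*Proof.* Let $z=\mathcal B_Nv$, $h_i=z_i-\Pi z_i$ and $d_i=\|h_i\|$. Note that $\|z-v\|\le e$ and $N^{-1/2}(1+\|z\|)\le e$.

Test the variational inequality for $z_i$ with $\Pi z_i$, and use (9) to replace $v_j$ by $z_j$. This gives
$$\langle F_i(z),h_i\rangle\le Ce\,d_i.\tag{16}$$
Write $z^{[i]}$ for $z$ with $z_i$ replaced by $\Pi z_i$, and put $\Gamma_i=F_i''(z^{[i]})-F_i''(\Pi z)$. Then
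$$F_i(z)=F_i(\Pi z)+\big[F_i'(z)-F_i'(\Pi z)\big]+\big[F_i''(z)-F_i''(z^{[i]})\big]+\Gamma_i.\tag{17}$$

**Step (i): the first term.** The vector $\bar F_i(\Pi z)$ is decentralized, hence orthogonal to $h_i$. By (10),
$$|\langle F_i(\Pi z),h_i\rangle|\le Ce\,d_i.\tag{18}$$

**Step (ii): the cross term.** By (5), $\|\Gamma_1\|\le L_1d_2$. We now gain a factor $\rho$ when pairing $\Gamma_1$ with $h_1$.

The inputs of the profile $z^{[1]}$ are $\zeta^k=(\xi^k,(\Pi z_1)^k,z_2^k)$. Condition on $\mathscr G^{2,N}$. This fixes all of $z_2$, however it depends on the different particles. The coordinates $\omega_1,\dots,\omega_N$ remain independent, because $\mathscr G^{2,N}$ is a product $\sigma$-field. So the $\zeta^k$ are conditionally independent, and Lemma 3.2 applies with a $\mathscr G^{2,N}$-measurable measure $\nu$.

Define
$$\tilde\Gamma^k=\Psi_1''(\zeta^k,\nu)-\bar F_1''(\Pi z)^k .$$
Lemma 3.2 and (10) give $\|\Gamma_1-\tilde\Gamma\|\le Ce$. The variable $\tilde\Gamma^k$ is $\mathscr F^{(k)}\vee\mathscr G^{2,N}$-measurable. The variable $h_1^k$ is $\mathscr G^{1,N}$-measurable, and $\mathbb E[h_1^k|\mathscr F^{(k)}]=0$. Lemma 3.4 therefore yields $|\langle\tilde\Gamma,h_1\rangle|\le\rho\|\tilde\Gamma\|d_1$. The same argument applies to Player 2, so
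$$|\langle\Gamma_i,h_i\rangle|\le(\rho L_id_j+Ce)\,d_i.\tag{19}$$

**Step (iii): conclusion.** Pair (17) with $L_i^{-1}h_i$ and sum over $i$. Using (3), (4), (16), (18) and (19), we get
$$\frac{\mu_1}{L_1}d_1^2+\frac{\mu_2}{L_2}d_2^2-2\rho\,d_1d_2\le Ce\,(d_1+d_2).$$
The quadratic form on the left is positive definite precisely when $\kappa\rho^2<1$. Hence $d_1+d_2\le Ce$, and
$$\|v-u\|\le\|z-\Pi z\|+\|v-z\|\le Ce .$$
Since $R_N$ is $C$-Lipschitz, $R_N(u)\le Ce$. Now (11) gives (13).

For (14), write $y^k$ as $x_0+\xi^k$ plus its drift integral. Independence and Doob's inequality give
$$\mathbb E\sup_t\Big|\frac1N\sum_ky^k-m\Big|^2\le\frac CN(1+\|u\|^2).$$
The noise cancels in $x^k-y^k$, so (14) follows from (13) and Gronwall's inequality.

If $v$ is symmetric, the $u^k$ are copies of one profile $u^1$. By (8), copies of $\bar{\mathcal B}_1u^1$ satisfy the variational inequalities that define $\bar{\mathcal B}_Nu$. Hence $\bar R_N(u)=\bar R_1(u^1)$. Well-posedness then gives $\|v-u^*\|\le Ce$. For large $N$, the term $CN^{-1/2}\|v-u^*\|$ can be absorbed on the left, which proves (15). $\square$

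Theorems 3.1 and 3.2 together answer our question.

**Corollary 3.1.** *Fix the two filtrations and $\kappa_0>0$. Every well-posed game satisfying (H1) and (H2) with $\kappa<\kappa_0$ is consistent if and only if $\kappa_0\rho^2\le1$. In particular, every well-posed game satisfying (H1) and (H2) is consistent if and only if $\mathscr G^1$ and $\mathscr G^2$ are independent.*

## 4 LQ Examples

Corollary 3.1 concerns a class of games. For LQ games with Brownian observations, we can decide each game individually. Let $U_i=\mathbb R^{n_i}$ and
$$f=Ax+\bar A\tilde x+B_1v_1+B_2v_2,$$
$$2l_i=x^*Q_ix+\tilde x^*\bar Q_i\tilde x+v_i^*M_iv_i,\qquad 2\varphi_i=x^*G_ix+\tilde x^*\bar G_i\tilde x .$$
The coefficients are bounded and measurable in $t$. We assume $Q_i,\bar Q_i,G_i,\bar G_i\ge0$ and $M_i\ge\mu I$ with $\mu>0$, so (H1) and (H2) hold.

Player $i$ observes $W_i=e_i\cdot w$, where $e_1,e_2$ are unit vectors with $e_1\cdot e_2=\rho\in[0,1]$. The chaos rule in the proof below shows that this $\rho$ is the maximal correlation.

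Put $(A^0,Q_i^0,G_i^0)=(A,Q_i,G_i)$ and $(A^+,Q_i^+,G_i^+)=(A+\bar A,Q_i+\bar Q_i,G_i+\bar G_i)$. For $\bullet\in\{0,+\}$ and $r\in[0,1]$, consider
$$\begin{aligned}\dot y_i&=A^\bullet y_i-B_iM_i^{-1}B_i^*p_i,\\ -\dot p_i&=(A^\bullet)^*p_i+Q_i^\bullet(y_i+ry_j),\qquad p_i(T)=G_i^\bullet(y_i+ry_j)(T).\end{aligned}\tag{20}$$
Let $\Delta^\bullet(s,r)$ be the determinant of the resulting linear map $(y_1,y_2)(T)\mapsto(y_1,y_2)(s)$.

**Theorem 4.1.** *In this setting, (MF) is well posed if and only if*
$$\Delta^+(0,1)\ne0\quad\text{and}\quad\Delta^0(s,\rho^\ell)\ne0\ \text{ for all }s\in[0,T]\text{ and integers }\ell\ge1 .$$
*A well-posed game is consistent if and only if*
$$\Delta^+(s,\rho^\ell)\ne0\quad\text{for all }s\in[0,T]\text{ and integers }\ell\ge1.\tag{21}$$
*In that case every (P$_N$) has exactly one symmetric equilibrium, and it is within $CN^{-1/2}$ of $u^*$.*

*Proof.* **Part 1: deterministic operators.** For $a\in L^2(s,T;\mathbb R^{n_1+n_2})$, solve $\dot y_i=A^\bullet y_i+B_ia_i$ with $y_i(s)=0$. Define $p_i$ by the second line of (20), and set
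$$(\mathcal A^\bullet(s,r)a)_i=M_ia_i+B_i^*p_i .$$
This operator is $M=\mathrm{diag}(M_1,M_2)$ plus a Hilbert–Schmidt operator. Its null vectors correspond bijectively to solutions of (20) with $y(s)=0$. By the Fredholm alternative, it is invertible exactly when $\Delta^\bullet(s,r)\ne0$.

Extend it by $M$ on $L^2(0,s)$. It is then norm continuous in $(s,r)$, and $\mathcal A^\bullet(s,0)\ge\mu I$. The set $[0,T]\times(\{0\}\cup\{\rho^\ell:\ell\ge1\})$ is compact. So if all the operators $\mathcal A^\bullet(s,\rho^\ell)$ are invertible, their inverses are uniformly bounded.

**Part 2: chaos expansion.** Let $\mathbf A^\bullet$ be the linear part of the conditional gradient for a single state with coefficients $\bullet$, no mean-field terms, and filtrations $\mathscr G^{i,N}_t$. A control of Player $i$ is its expectation plus an orthogonal sum of terms
$$\int_{s_1<\dots<s_\ell<t}a_i(t;s_1,\dots,s_\ell)\,dW_i^{k_1}(s_1)\cdots dW_i^{k_\ell}(s_\ell).$$
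The processes $W_j^k-\rho W_i^k$ are independent of all of Player $i$'s observations. Hence conditioning an $\ell$-fold integral against $W_j$ on $\mathscr G^{i,N}_t$ replaces $W_j$ by $W_i$, multiplies by $\rho^\ell$, and restricts to $s_\ell<t$. It follows that $\mathbf A^\bullet$ acts as $\mathcal A^\bullet(0,1)$ on expectations, and as $\mathcal A^\bullet(s_\ell,\rho^\ell)$ on each pair of kernels $(a_1,a_2)$.

We now split into means and deviations, as is standard in LQ problems [16]. By (6) and (8), the linear part of the conditional gradient acts as follows:

- in (MF), as $\mathcal A^+(0,1)$ on $\mathbb Eu$ and as $\mathbf A^0$ on $u-\mathbb Eu$;
- in (P$_N$), as $\mathbf A^+$ on $\bar v=\frac1N\sum_kv^k$ and as $\mathbf A^0$ on each $v^k-\bar v$.

**Part 3: sufficiency.** Under the first determinant conditions, the operator of (MF) has a bounded inverse. So (MF) is well posed by Lemma 3.3(c).

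Assume also (21). Let $\mathbb V_N$ be the space of profiles with $\mathbb Ev^1=\dots=\mathbb Ev^N$. It contains all symmetric profiles, and in particular the constant term of the conditional gradient. In $\mathbb V_N$ the deviations $v^k-\bar v$ are centered. So the operator of (P$_N$) is invertible on $\mathbb V_N$, uniformly in $N$.

Hence there is exactly one equilibrium in $\mathbb V_N$, and it is symmetric by uniqueness. Moreover, for $v\in\mathbb V_N$,
$$\|v-u^*\|\le C\big(R_N(v)+R_N(u^*)\big).$$
By (11), $R_N(u^*)\le CN^{-1/2}$. This proves consistency and the rate.

**Part 4: necessity.** If $\Delta^+(0,1)=0$, the operator of (MF) has a null vector, so (MF) is not well posed.

Suppose that $\Delta^\bullet(s,\rho^\ell)=0$. Then $s<T$, and $\mathcal A^\bullet(s,\rho^\ell)$ has a unit null vector $a$. Let $Z_i$ be the normalized $\ell$-th Hermite polynomial of
$$(N\delta)^{-1/2}\sum_k\big(W_i^k(s+\delta)-W_i^k(s)\big),$$
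and put $h_i=Z_i\,a_i\mathbf 1_{(s+\delta,T]}$. The kernels of $h$ are scalar multiples of $a\mathbf 1_{(s+\delta,T]}$, with $s_\ell\in[s,s+\delta]$. Therefore, as $\delta\to0$ and uniformly in $N$,
$$\|h\|\to1,\qquad\|\mathbf A^\bullet h\|\le C|a\mathbf 1_{[s,s+\delta]}|_{L^2}\to0 .$$
For $\bullet=0$ and $N=1$, this contradicts well-posedness. For $\bullet=+$, add $h$ to every component of $u^*$ and let $\delta=\delta_N\to0$. The resulting profiles are bounded and symmetric. Their residuals tend to $0$ and their distance from $u^*$ tends to $1$, so the game is not consistent. $\square$

**Example 4.1.** *The LQ game of [1] is well posed and consistent.*

*Proof.* Here $n=1$ and $\rho=1$, so only $r=1$ occurs. Then $(x,p_1,p_2)$, with $x=y_1+y_2$, solves a closed linear system. If $x(T)>0$, then backward in time the $p_i$ stay nonnegative and $x$ stays positive. The case $x(T)<0$ is symmetric. So $y(s)=0$ forces $x(T)=0$, then $p\equiv0$, and finally $y\equiv0$. All the determinants are therefore nonzero. $\square$

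In the next example the threshold governs exact equilibria, although the mean-field game is solved by three rounds of best responses.

**Example 4.2.** Let $T=3$, $\theta\ge0$, $\chi=\mathbf 1_{[0,1]}+\mathbf 1_{[2,3]}$ and $c=\mathbf 1_{[2,3]}-\mathbf 1_{[0,1]}$. Starting from $x(0)=0$, consider
$$dx_1=(\chi v_1-\theta\chi v_2)\,dt+\sigma_0\,dW_1,\qquad dx_2=(\chi v_2-\theta cv_1)\,dt+\sigma_0\,dW_2,$$
$$J_i=\frac12\mathbb E\int_0^3v_i^2\,dt+\frac12\big(\mathbb Ex_i(3)\big)^2 .$$
*For $U_1=U_2=\mathbb R$ or $[-1,1]$, and all $\theta,\rho,\sigma_0$, Problem (MF) is well posed with $u^*=0$. Moreover:*

*(a) If $U_i=\mathbb R$, the game is consistent if and only if $\theta\rho<2$.*

*(b) If $U_i=\mathbb R$, $\sigma_0\ne0$ and $\theta\rho\ge2$, no (P$_N$) has a Nash equilibrium.*

*(c) If $U_i=[-1,1]$, $\sigma_0=0$ and $\theta\rho>2$, every (P$_N$) has an exact symmetric equilibrium in which $\bar x(3)$ is nonconstant, with a law independent of $N$.*

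*Proof.* By Jensen's inequality, best responses in (MF) are deterministic multiples of $\chi$. Since $\int c\chi\,dt=0$, Player 2 answers any such control by $0$. Player 1 answers $0$ by $0$. Thus $\bar{\mathcal B}_1^3=0$, and $\|u\|=\|u-\bar{\mathcal B}_1^3u\|\le C\bar R_1(u)$.

(a) Put $\tau=\int_s^3\chi\,dt\in[0,2]$ and $\tau'=\int_s^3c\,dt=\min(\tau,2-\tau)$. The null vectors of $\mathcal A^+(s,r)$ are $a_i=\alpha_i\chi$, where
$$(1+\tau)\alpha_1=\theta r\tau\alpha_2,\qquad(1+\tau)\alpha_2=\theta r\tau'\alpha_1 .$$
The range of $\tau\tau'/(1+\tau)^2$ is $[0,1/4]$. So (21) holds exactly when $\theta\rho<2$.

(b) Any equilibrium satisfies $v_i^k(t)=-\chi(t)\,\mathbb E[\bar x_i(3)|\mathscr G^{i,N}_t]$ for all $k$. Fix a particle $\ell$. Let $\alpha_i\in L^2(0,3)$ be the first chaos kernel of $-\mathbb E[\bar x_i(3)|\mathscr G^{i,N}]$ against $W_i^\ell$. For a.e. $s\in(2,3)$, with $\tau=3-s$, the state equation gives
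$$-\alpha_i=\tau\alpha_i-\theta\rho\tau\alpha_j+\sigma_0/N .$$
Adding the two equations,
$$(1+\tau-\theta\rho\tau)(\alpha_1+\alpha_2)=-2\sigma_0/N.\tag{22}$$
The first factor has a simple zero at $\tau=1/(\theta\rho-1)\in(0,1]$. This contradicts square integrability.

(c) Let $Z_i=N^{-1/2}\sum_k(W_i^k(2)-W_i^k(1))$. On the $L^2$ space of the standard Gaussian measure, define $\mathsf T\phi(z)=\mathbb E[\phi(Z_2)|Z_1=z]$. Write $\mathrm{cl}$ for truncation to $[-1,1]$. We claim that there is an odd $\phi\ne0$ with
$$\phi=\mathrm{cl}\big(\tfrac\theta2\mathsf T\phi\big).\tag{23}$$

For $\rho=1$, take $\phi=\mathrm{sign}$. For $\rho<1$, the operator $\mathsf T$ is compact and self-adjoint, and it preserves oddness. So $\|\phi\|^2-\frac\theta2\langle\phi,\mathsf T\phi\rangle$ attains its minimum over odd $\phi$ with $|\phi|\le1$. Since $\mathsf Tz=\rho z$ and $\theta\rho>2$, this functional is negative at $\mathrm{cl}(\varepsilon z)$ for small $\varepsilon$. A minimizer is therefore nonzero, and its variational inequality is (23).

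Take $v_i^k=\phi(Z_i)\mathbf 1_{[2,3]}$. Then $\bar x_i(3)=\phi(Z_i)-\theta\phi(Z_j)$. This variable is centered, independent of the noise up to time $1$, and has norm at least $(\theta-1)\|\phi\|>0$. The conditional gradient vanishes on $[0,2)$ and equals $(2\phi-\theta\mathsf T\phi)(Z_i)$ on $[2,3]$. By (23), both players' variational inequalities hold. By convexity, $v$ is an equilibrium. $\square$

For $\theta=0$, $\sigma_0\neq0$ and $U_i=\mathbb R$, equation (22) holds for each of the $N$ particles. So the norm of the equilibrium is at least a constant multiple of $N^{-1/2}$, and the rate in (15) cannot be improved.

## 5 Concluding Remarks

For open-loop games with additive noise satisfying (H1) and (H2), we have determined when the model of [1] describes its particle system.

- If $\kappa\rho^2<1$, all bounded approximate particle equilibria are asymptotically decentralized. The symmetric ones correspond to approximate equilibria of (MF), with error of order $N^{-1/2}$ plus the residual.
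- For every pair of filtrations, this threshold is sharp over the class of games.
- For well-posed LQ games with correlated Brownian observations, condition (21) decides each game.

The proof of Theorem 3.2 conditions on the opponent's entire information and then argues path by path. It does not cover diffusion coefficients that depend on the state or the controls, which the maximum principle of [1] allows.
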